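\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
A Short Proof of Yao's Sufficient Condition for PID Stabilization
of Scalar Second-Order Nonlinear Uncertain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This note concerns constant-gain PID regulation of a scalar second-order plant whose unknown nonlinearity has a position derivative bounded above and a velocity derivative bounded in absolute value. Yao gave a sufficient gain condition for global regulation of this class, and proved it by balancing a Lyapunov function between the smallest and the largest admissible damping. We prove the same theorem without balancing. The closed loop is written as a forced harmonic oscillator. One application of the inequality of arithmetic and geometric means shows that, under Yao's condition, the oscillator loses more energy while the error grows than it can regain while the error shrinks. The proof uses no matrix, no optimization over the damping interval, and no uniform estimate of the dissipation. It does not reach the larger, exact gain region that Zhao, Zhu, and Guo obtained by variational methods.
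\end{abstract}

\section{Introduction}
\label{sec:introduction}

Why can three fixed gains regulate a whole class of nonlinear plants? The question belongs to the study of the capability of feedback~\cite{Guo2020}, and its basic test case is a unit mass driven by a PID controller and by an unknown force with prescribed derivative bounds.

For the class $F_{L_1,L_2}$ defined below, the known conditions are expressed through $p=k_p-L_1$, $q=k_d-L_2$, and $k=k_i$. Zhao and Guo~\cite{ZhaoGuo2017} and Zhang and Guo~\cite{ZhangGuo2019} found explicit sufficient conditions, and Yao~\cite{Yao2026} improved both when $L_2>0$. Yao's proof chooses one coefficient of a quadratic-plus-integral Lyapunov function so as to solve a minimax problem on the damping interval $[q,q+2L_2]$. It then checks three principal minors, maximizes a rational function over that interval, and bounds an eigenvalue uniformly by compactness.

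Zhao, Zhu, and Guo~\cite{ZhaoZhuGuo2026} have since shown that the necessary condition $p,q,k>0$, $pq>k$ is also sufficient. This stronger result gives two further proofs of Yao's theorem. One builds a storage function from a viscosity solution of a Hamilton--Jacobi equation. The other defines a Lyapunov function as a maximum over an auxiliary variable, and follows that variable backward in time.

This note proves Yao's theorem, with unchanged hypotheses and conclusion, by a shorter argument. Instead of making a family of quadratic forms negative definite, we separate the motions in which the error grows from those in which it shrinks. Growth removes energy from a harmonic oscillator, and we record in a potential the least amount that is certain to be removed. Yao's condition turns out to be a triangle inequality, which says that shrinking returns less than this amount. The upper end of the damping interval does not appear in the formula for the Lyapunov function.

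Several ingredients are borrowed. The normal form and the combination of a quadratic-plus-integral function with an invariance principle are those of~\cite{ZhaoGuo2017,Yao2026}. Lyapunov functions made of squares and an integral are classical for third-order equations; see Barbashin~\cite{Barbashin1970}. A splitting into an oscillator energy and a storage term, in other coordinates, is used in~\cite{ZhaoZhuGuo2026}. What is added here is the choice of the potential and the sign argument that replaces the balancing.

Section~II derives the closed-loop equations. Section~III states the theorem, together with a proposition that accounts for the form of its hypothesis, and Section~IV proves both. Section~V compares the argument with the earlier ones, Section~VI works through one design point, and Section~VII concludes.

\emph{Notation.}
The partial derivatives of $f$ are written $f_{x_1}$ and $f_{x_2}$. A dot means differentiation along closed-loop solutions, and arguments of functions are dropped when they are clear.

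\section{Problem Formulation}
\label{sec:problem}

The plant and the controller are
\begin{equation}
\label{eq:plant}
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2)+u,
\end{equation}
\begin{equation}
\label{eq:pid}
u=k_pe+k_i\xi+k_d\dot e,\qquad \dot\xi=e,\qquad e=y^\ast-x_1,
\end{equation}
with scalar variables, constant gains, and a set point $y^\ast\in\R$. For given $L_1,L_2\ge0$, the unknown function $f$ lies in
\[
F_{L_1,L_2}:=\{f\in C^1(\R^2): f_{x_1}\le L_1,\ |f_{x_2}|\le L_2\}.
\]
Write
\[
k:=k_i,\quad p:=k_p-L_1,\quad q:=k_d-L_2,\quad L:=L_2.
\]
For $k>0$, take as coordinates
\[
x:=\xi+f(y^\ast,0)/k,\qquad y:=e,\qquad z:=\dot e=-x_2,
\]
and introduce the continuous functions
\begin{align*}
\phi(y)&:=k_p-\int_0^1 f_{x_1}(y^\ast-\theta y,0)\,d\theta,\\
\psi(y,z)&:=k_d-\int_0^1 f_{x_2}(y^\ast-y,-\theta z)\,d\theta.
\end{align*}
By the fundamental theorem of calculus,
\[
f(y^\ast-y,-z)=f(y^\ast,0)+(\phi-k_p)y+(\psi-k_d)z.
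\]
Since $\dot z=-f-u$, the closed loop becomes
\begin{equation}
\label{eq:normal}
\dot x=y,\quad \dot y=z,\quad \dot z=-kx-\phi(y)y-\psi(y,z)z,
\end{equation}
and the derivative bounds give
\begin{equation}
\label{eq:bounds}
\phi\ge p,\qquad q\le\psi\le q+2L.
\end{equation}
The vector field in \eqref{eq:normal} is $C^1$, because it comes from \eqref{eq:plant}--\eqref{eq:pid} by an affine change of coordinates.

The only external result needed is the Barbashin--Krasovskii form of LaSalle's principle~\cite[Cor.~4.2]{Khalil2002}. Suppose that a locally Lipschitz autonomous system on $\R^n$ has an equilibrium at the origin and admits a $C^1$, positive definite, radially unbounded function $V$ with $\dot V\le0$. If only the zero solution stays in $\{\dot V=0\}$ for all $t\ge0$, then the origin is globally asymptotically stable.

\section{Main Result}
\label{sec:main}

The following statement is Theorem~1 of~\cite{Yao2026}.

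\begin{theorem}
\label{thm:main}
Let $k>0$ and $q>0$, and suppose that
\begin{equation}
\label{eq:condition}
4(\mu p-k)>\mu^2\Big(\sqrt{q+2L-\mu}-\sqrt{q-\mu}\Big)^2
\end{equation}
for some $\mu\in(0,q)$. Then, for each $f\in F_{L_1,L_2}$ and $y^\ast\in\R$, system \eqref{eq:normal} is globally asymptotically stable at the origin. In particular, $x_1(t)\to y^\ast$ and $x_2(t)\to0$ along every solution of \eqref{eq:plant}--\eqref{eq:pid}.
\end{theorem}

Condition \eqref{eq:condition} forces $p>k/\mu$, so the three numbers
\begin{equation}
\label{eq:constants}
\begin{gathered}
A_0:=\sqrt{p-k/\mu},\\
B_0:=\sqrt{\mu(q-\mu)},\qquad B_1:=\sqrt{\mu(q+2L-\mu)}
\end{gathered}
\end{equation}
are positive. Dividing \eqref{eq:condition} by $\mu$ and taking square roots turns it into
\begin{equation}
\label{eq:gap}
B_1-B_0<2A_0.
\end{equation}
The proof adds a potential in $y$ to the energy
\begin{equation}
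\label{eq:E}
E:=\frac12(z+\mu y)^2+\frac{k}{2\mu}(y+\mu x)^2.
\end{equation}

The next proposition is not used in that proof. It shows where \eqref{eq:gap} comes from, and why nothing is lost by fitting the potential to the smallest damping alone.

\begin{proposition}
\label{prop:range}
Let $0<\mu<q$ and $\mu p>k>0$. Call $c\in\R$ admissible if $E+cy^2/2$ is nonincreasing along all solutions of all linear systems \eqref{eq:normal} with $\phi\equiv p$ and constant $\psi\in[q,q+2L]$. Then $c$ is admissible if and only if
\begin{equation}
\label{eq:range}
(A_0-B)^2\le c\le(A_0+B)^2\quad\text{for all }B\in[B_0,B_1].
\end{equation}
Such a $c$ exists if and only if $B_1-B_0\le2A_0$, and the largest one is then $(A_0+B_0)^2$.
\end{proposition}

\section{Proofs of Main Results}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put
\[
A(y):=\sqrt{\phi(y)-k/\mu},\quad
B(y,z):=\sqrt{\mu(\psi(y,z)-\mu)}.
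\]
By \eqref{eq:bounds}, $A\ge A_0$ and $0<B_0\le B\le B_1$. Hence \eqref{eq:gap} gives $B-B_0<2A$, and so
\begin{equation}
\label{eq:triangle}
|A-B|<A+B_0\le A+B.
\end{equation}
Define the $C^1$ function
\begin{equation}
\label{eq:V}
V:=E+\int_0^y\bigl(A(s)+B_0\bigr)^2s\,ds.
\end{equation}

\emph{Positive definiteness.}
We have $V(0)=0$ and $V\ge E+B_0^2y^2/2$. The right side is a sum of squares of three independent linear forms, so $V$ is positive definite and radially unbounded.

\emph{Derivative estimate.}
By \eqref{eq:normal}, the variable $v:=y+\mu x$ satisfies $\dot v=z+\mu y$ and
\begin{equation}
\label{eq:oscillator}
\ddot v+\frac{k}{\mu}v=-A^2y-\frac{B^2}{\mu}z.
\end{equation}
The energy of this oscillator is $E$. Multiply \eqref{eq:oscillator} by $\dot v$ and use $\mu A^2y^2+B^2z^2/\mu\ge2AB|yz|$ to get
\begin{equation}
\label{eq:Edot}
\begin{aligned}
\dot E&=-\mu A^2y^2-\frac{B^2}{\mu}z^2-(A^2+B^2)yz\\
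&\le-(A\pm B)^2yz,
\end{aligned}
\end{equation}
with the plus sign if $yz\ge0$ and the minus sign if $yz<0$. By \eqref{eq:triangle},
\begin{equation}
\label{eq:Vdot}
\dot V\le\bigl[(A+B_0)^2-(A\pm B)^2\bigr]yz\le0,
\end{equation}
and the last inequality is strict when $yz<0$.

\emph{Convergence.}
A solution that stays in $\{\dot V=0\}$ is bounded, since $V$ is constant on it. It also has $y\dot y=yz\ge0$, so $|y|$ is nondecreasing. If $y(t_0)\ne0$, then $\dot x=y$ keeps its sign and has modulus at least $|y(t_0)|$ for $t\ge t_0$, which makes $x$ unbounded. Thus $y\equiv0$, whence $z=\dot y\equiv0$ and $kx=-\dot z\equiv0$. The Barbashin--Krasovskii theorem gives global asymptotic stability. Regulation follows from $x_1=y^\ast-y$ and $x_2=-z$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:range}}

For these systems $A=A_0$, and $B$ is an arbitrary constant in $[B_0,B_1]$. The derivative of $E+cy^2/2$ is $\dot E+cyz$. By \eqref{eq:Edot}, whose derivation did not use \eqref{eq:gap}, it is at most $[c-(A_0\pm B)^2]yz$. Equality holds on the lines $Bz=\pm\mu A_0y$, which contain points with either sign of $yz$. Admissibility is therefore equivalent to \eqref{eq:range}.

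Now \eqref{eq:range} implies $(B_1-A_0)^2\le c\le(A_0+B_0)^2$, and hence $B_1-B_0\le2A_0$. Conversely, the last inequality gives $|A_0-B|\le A_0+B_0\le A_0+B$ on $[B_0,B_1]$, so $c=(A_0+B_0)^2$ is admissible. \hfill$\blacksquare$

\section{Interpretation}
\label{sec:interpretation}

\subsection{Energy interpretation}

The product $yz$ is the rate of change of $y^2/2$. Per unit increase of $y^2/2$, estimate \eqref{eq:Edot} says that the oscillator loses at least $(A+B)^2\ge(A+B_0)^2$. Per unit decrease, it regains at most $(A-B)^2$. The integral in \eqref{eq:V} stores the guaranteed loss, and \eqref{eq:triangle} says that the store always covers the gain. Geometrically, \eqref{eq:triangle} means that $A$, $B$, and $A+B_0$ are the sides of a possibly degenerate triangle.

In the present notation, the balanced function of~\cite{Yao2026} equals
\begin{equation}
\label{eq:VYao}
E+\int_0^y\bigl(A(s)^2+B_0B_1\bigr)s\,ds.
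\end{equation}
It belongs to the same family as \eqref{eq:V}, but it involves both ends of the damping interval and is designed to have derivative at most $-\alpha(y^2+z^2)$ for some $\alpha>0$. Our function does not satisfy such an estimate in general: when $\psi\equiv q$, its derivative vanishes wherever $B_0z=\mu A(y)y$. The estimate is not needed, because the integrator excludes bounded motions in which a nonzero error never shrinks. This is why the minimax choice, the maximization over the interval, and the eigenvalue argument can all be omitted.

\subsection{Relation to the necessary condition}

Condition \eqref{eq:condition} entered the proof only through $\mu p>k$ and \eqref{eq:triangle}. The argument is unchanged if $A+B_0$ is replaced in \eqref{eq:triangle}, \eqref{eq:V}, and \eqref{eq:Vdot} by $A+m$, for a continuous function $m(y)\ge B_0$.

\begin{remark}
Suppose that $f\in F_{L_1,L_2}$ is affine in $x_2$, and that $p,q,k>0$ and $pq>k$. Take any $\mu\in(k/p,q)$. Then $B$ depends on $y$ alone, and the choice $m=B$ reduces \eqref{eq:triangle} to $|A-B|<A+B$, which is automatic. The same proof thus gives the result of~\cite[Prop.~1]{ZhaoGuo2017} that the necessary condition is sufficient for such plants.
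\end{remark}

For the full class with $L>0$, our argument does not reach the boundary $pq=k$. That boundary is reached in~\cite[Thm.~3.1 and Lemma~3.2]{ZhaoZhuGuo2026}, where the bound on $f_{x_1}$ is used at every velocity. The proof above, like Yao's, uses it only at zero velocity. Of the two arguments in~\cite{ZhaoZhuGuo2026}, Lemma~3.2 is the more elementary. It must show that a maximum is attained, that its value is continuous, positive definite, and proper, and that it is nonincreasing, the last by means of an auxiliary terminal-value problem. For Theorem~\ref{thm:main}, the explicit function \eqref{eq:V} and the estimate \eqref{eq:Edot} replace this construction.

\section{Numerical Illustration}
\label{sec:numerical}

The design point of~\cite{Yao2026} has $k=q=L=1$, $p=1.6$, and $\mu=0.9$. From \eqref{eq:constants},
\[
A_0\approx0.699,\qquad B_0=0.3,\qquad B_1\approx1.375,
\]
so $B_1-B_0\approx1.075$ is below $2A_0\approx1.398$. For $\phi\equiv p$, the oscillator loses at least $(A_0+B_0)^2\approx0.998$ per unit increase of $y^2/2$, and regains at most $(B_1-A_0)^2\approx0.456$ per unit decrease. By Proposition~\ref{prop:range}, every coefficient between these two values is admissible. The function \eqref{eq:VYao} uses the interior value $A_0^2+B_0B_1\approx0.901$, and \eqref{eq:V} uses the upper end.

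\section{Conclusion}
\label{sec:conclusion}

Yao's sufficient condition for global PID regulation of $F_{L_1,L_2}$ can be read as a triangle inequality. In this form, the theorem follows from the energy identity of a forced oscillator, one inequality of arithmetic and geometric means, and the invariance principle. The same lines recover the exact gain condition for plants in this class that are affine in the velocity.

\begin{thebibliography}{9}

\bibitem{Guo2020}
L.~Guo, ``Feedback and uncertainty: Some basic problems and results,'' \emph{Annual Reviews in Control}, vol.~49, pp.~27--36, 2020.

\bibitem{ZhaoGuo2017}
C.~Zhao and L.~Guo, ``PID controller design for second order nonlinear uncertain systems,'' \emph{Science China Information Sciences}, vol.~60, no.~2, Art.~no.~022201, 2017.

\bibitem{ZhangGuo2019}
J.~Zhang and L.~Guo, ``Theory and design of PID controller for nonlinear uncertain systems,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~3, pp.~643--648, 2019.

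\bibitem{Yao2026}
S.~Yao, ``A less conservative sufficient condition for PID stabilization of scalar second-order nonlinear uncertain systems,'' arXiv:2606.03213, 2026.

\bibitem{ZhaoZhuGuo2026}
C.~Zhao, J.~Zhu, and L.~Guo, ``Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems,'' arXiv:2610.32703, 2026.

\bibitem{Barbashin1970}
E.~A. Barbashin, \emph{Lyapunov Functions} (in Russian). Moscow: Nauka, 1970.

\bibitem{Khalil2002}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Upper Saddle River, NJ: Prentice Hall, 2002.

\end{thebibliography}

\end{document}
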